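# The Scanning Order in the Greedy Heuristic for the Weighted Matching Problem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The simplest heuristic for minimum weight perfect matching takes an unmatched node, joins it to its nearest unmatched neighbour, and repeats. Avis [4] calls it Greedy I. Its only freedom is the order in which the nodes are scanned. How much is this freedom worth? There are two reasons for asking.

Firstly, the other greedy procedures of [4] are themselves scanning orders. Greedy II always scans an end of the best remaining edge. With non-negative weights it attains half of the maximum weight [4], but in a metric space it can exceed the minimum by a factor of order $n^{\log_2(3/2)}$ [13]. The largest node sum rule was shown in [4] to exceed the weight of an average matching by a factor $O(\log n)$ at most. We know of no improvement of this bound.

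Secondly, for the assignment problem the answer is known. There the heuristic is called serial dictatorship, and some order always produces an optimal assignment [1], [6]. Caragiannis and Rathi [6] introduced the comparison of the best order with the optimum, and the search for that order is studied further in [5]. In the complete graph, odd cycles can put the optimum out of reach of every order, already on six nodes.

In this paper we study the question for the complete graph $K_{2n}$. Section 2 describes the scanning rules. Section 3 treats independent uniform or exponential weights, for which a random order gives expected weight $\frac12\ln n+O(1)$ [4]. We prove that, with probability tending to one, some order gives *exactly* the minimum weight matching.

Section 4 treats arbitrary non-negative weights. We remove the logarithm from Avis's bound and find, for every $n\ge3$, the exact worst case of four rules relative to the average weight of a matching.

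| Rule | Worst case ratio | Limit |
|---|---|---|
| Largest node sum | $2(2n-1)/(n+1)$ | 4 |
| Updated node sum | $3(2n-1)/(2n+1)$ | 3 |
| Random (in expectation) | $(2n-1)/n$ | 2 |
| Reference node (new) | $1$ | 1 |

We then compare the best order with the optimum. Under the triangle inequality it is within a factor $1+\frac12\log_2 n$ of the minimum. For maximization it attains $2/3$ of the optimum, and this constant is best possible.

The four rules in the table take $O(n^2)$ time. The orders in the other results are constructed from an optimal matching, so those results describe what Greedy I can reach and do not give faster algorithms.

## 2. The Heuristics

Let $a_{uv}$ be the weight of the edge $uv$ of $K_{2n}$, and let $a(M)$ be the weight of a set $M$ of edges. Let $W$ be the total weight of all edges. Each edge lies in a fraction $1/(2n-1)$ of the perfect matchings, so their average weight is $W/(2n-1)$. The *node sum* $w_v$ is the total weight of the edges at $v$.

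The *favourite* $f(v)$ of an unmatched node $v$ is the other end of its lightest remaining edge, or of its heaviest when we maximize. Each node breaks ties by an arbitrary fixed ranking. Thus $f(v)$ does not change as long as that node remains. To *scan* $v$ is to put $vf(v)$ in the matching and delete both ends. Greedy I makes $n$ scans, and we write $A$ for the weight of its matching.

**Random Rule** [4]. Scan a uniformly random unmatched node.

**Largest Node Sum Rule** [4]. Scan an unmatched node whose node sum in the original graph is largest.

**Updated Node Sum Rule.** Scan a node whose node sum in the remaining graph is largest.

**Reference Node Rule.** Suppose that $r$ nodes remain, and take node sums in the remaining graph.

1. Find a node $z$ of smallest node sum.
2. Scan a node $v\ne z$ that maximizes $w_v-(r-2)a_{vz}$.

The node sums can be updated in $O(n)$ operations after each scan, so all four rules run in $O(n^2)$ time.

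## 3. Analysis of the Average Performance

In this section the weights are independent, and either all uniform on $[0,1]$ or all exponential with mean one. Put $N=2n$, and let $M^*$ be the minimum weight perfect matching, which is almost surely unique.

**Theorem 3.1** *With probability tending to one as $n\to\infty$, there is a scanning order for which Greedy I produces $M^*$.*

Let $t(v)$ be the weight of the edge of $M^*$ at $v$. We say that $v$ *prefers* $z$ if $a_{vz}<t(v)$. A *chain of length $b$* is a sequence of distinct nodes $z_1,v_1,\dots,z_b,v_b$ such that each $z_iv_i$ is in $M^*$ and $v_i$ prefers $z_{i+1}$ for $i<b$. Define

$$S_b=\sum t(v_b),$$

where the sum is over all chains of length $b$. In particular $S_1=2a(M^*)$.

We shall see that an obstruction to Greedy I contains two chains that close up on themselves. Such configurations are rare as soon as $S_b\le\frac12$ for one fixed $b$. This passage from one length to all lengths is modelled on Hammersley's argument in percolation [11]. We need three lemmas.

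**Lemma 3.1** *Fix a perfect matching $M$ and a set $Q$ of ordered pairs $(v,z)$ lying on distinct edges outside $M$. Let $Z\ge0$ be a function of the weights that vanishes unless $M^*=M$ and is non-decreasing in the weights of these edges. Then*

$$E\big[Z;\ v\text{ prefers }z\text{ for all }(v,z)\in Q\big]\le E\Big[Z\prod_{(v,z)\in Q}t(v)\Big].$$

*Proof:* Condition on all other weights, and let $t_M(v)$ be the weight of the edge of $M$ at $v$. The event that $a_{vz}<t_M(v)$ for all $(v,z)\in Q$ is decreasing and has probability at most $\prod t_M(v)$. By Harris's inequality [12] it is negatively correlated with $Z$. □

Raising the weight of an edge outside $M^*$ changes neither $M^*$ nor $t$, and cannot increase $S_b$. This gives the required monotonicity whenever we use the lemma.

We next quote three known facts. The *Poisson weighted infinite tree* is the rooted tree in which the edges from each node to its children are weighted by an independent Poisson process of rate one on $(0,\infty)$.

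(a) For exponential weights, $E\,a(M^*)\to\pi^2/12$ [15]. A uniform variable can be coupled below an exponential one, so $\limsup ES_1\le\pi^2/6$ in both of our models.

(b) Multiply the weights by $N$ and root $K_N$ at a random node. Any sequence of random perfect matchings with bounded expected unscaled weight has a subsequence that converges locally in distribution, jointly with the weights. The limit is a spatially invariant perfect matching of the tree. In every such matching the root edge has mean weight at least $\pi^2/6$, and equality holds only for the law of one matching $M_\infty$. See [2, Section 3] and [3, Section 5].

(c) The matching $M_\infty$ is given by variables $X(u,v)$ on the directed edges of the tree that satisfy

$$X(u,v)=\min_{y\sim v,\ y\ne u}\big(a_{vy}-X(v,y)\big). \tag{1}$$

A node $v$ is matched to the neighbour $y$ minimizing $a_{vy}-X(v,y)$, and a matched edge has $a_{uv}<X(u,v)+X(v,u)$. The variables directed away from the root at any one level are independent of each other and of the weights down to that level. They have the logistic law, with tail $T(x)=1/(1+e^x)$. The minimum of $\xi_j-X_j$, for a rate one Poisson process $(\xi_j)$ and independent logistic $X_j$, is again logistic. See [2, Sections 2 and 3].

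By (a), (b) and Fatou's lemma, $M^*$ converges locally to $M_\infty$. The scaled weight of the root edge converges in law and its mean $ES_1$ converges to the limiting mean, so it is uniformly integrable. That is, if $R_K$ is the sum of those $t(v)$ that exceed $K/N$, then

$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ ER_K=0. \tag{2}$$

Since $\sum_v t(v)^2\le S_1(K/N+R_K)$, we also have

$$\sum_v t(v)^2\to0\quad\text{in probability.} \tag{3}$$

**Lemma 3.2** *Let $s_b$ be the expected sum of $t(v_b)$ over the chains of $M_\infty$ that have length $b$ and start at the root. Then $s_b\le C^b/b!$ for an absolute constant $C$.*

*Proof:* Consider a path $z_1,v_1,\dots,z_b,v_b$ from the root. For $u$ on the path, let $Y(u)$ be the minimum of $a_{uy}-X(u,y)$ over the neighbours $y$ off the path. By (c) and the Palm formula for Poisson processes, an expected sum over such paths is an integral in which the path weights have Lebesgue measure and the $Y(u)$ are independent logistic variables.

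Suppose that the path is a chain. Put

$$t_i=a_{z_iv_i},\qquad g_i=t_i-a_{v_iz_{i+1}}>0,\qquad \alpha_i=X(v_i,z_i).$$

By (1), $\alpha_i\le Y(z_i)$. As $v_i$ is matched to $z_i$, we have $X(z_{i+1},v_i)=t_i-\alpha_i$. Another use of (1) gives $\alpha_{i+1}\le\alpha_i-g_i$. Hence $\alpha_i\le x_i$, where

$$x_1=Y(z_1),\qquad x_{i+1}=\min\big(Y(z_{i+1}),\,x_i-g_i\big).$$

Also $X(z_i,v_i)\le Y(v_i)$, and so $t_i<x_i+Y(v_i)$.

Take the $t_i$ and $g_i$ as variables of integration, and let each $g_i$ range over all of $(0,\infty)$. Bound $t_b$ by $\prod(1+t_i)$. Integration over $t_i$ and $Y(v_i)$ then gives the factor $\varphi(x_i)$, where

$$\varphi(x)=\int_0^\infty(1+t)\,T(t-x)\,dt .$$

From $T(y)\le\min(1,e^{-y})$ we get $\varphi(x)\le2e^x$ for $x\le0$ and $\varphi(x)\le2(1+x)^2$ for $x\ge0$. Thus

$$\varphi(x)T(x)\le2(1+|x|)^2e^{-|x|}.$$

The logistic density $\rho=T(1-T)$ is at most $T$. Given $x_i$, integration over $g_i$ and $Y(z_{i+1})$ gives $x_{i+1}$ a measure on $(-\infty,x_i)$ with density

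$$T(x)+(x_i-x)\rho(x)\le(1+|x_i|)(1+|x|)\,T(x).$$

Therefore

$$s_b\le\int_{x_1>\dots>x_b}\ \prod_{i=1}^b2(1+|x_i|)^4e^{-|x_i|}\,dx_i=\frac{C^b}{b!}. \qquad\square$$

**Lemma 3.3** *For each fixed $b$, $\ \limsup_n P(S_b>\frac12)\le4s_b$.*

*Proof:* Write $S_b=S'+S''$, where $S'$ comes from the chains with all $t(v_i)\le K/N$. Then $ES'$ is the expected sum of $Nt(v_b)$ over such chains starting at the root. This sum is a local function that is almost surely continuous at the limit. It is at most $K$ times the number of paths from the root with $2b-1$ edges, each of weight at most $K/N$. That number has bounded second moment, since the union of two such paths has at least as many edges as non-root nodes. Hence $\limsup ES'\le s_b$.

For $S''$, apply Lemma 3.1 to the $b-1$ preferences of each possible chain, and sum over chains and matchings. For every $L$ this gives

$$E[S'';\ S_1\le L]\le bL^{b-1}ER_K.$$

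By Markov's inequality,

$$P(S_b>\tfrac12)\le4ES'+4bL^{b-1}ER_K+ES_1/L.$$

Let $n$, $K$ and $L$ tend to infinity in that order, and use (2). □

*Proof of theorem.* As long as some node's favourite is its partner in $M^*$, scan that node. Suppose that this stops before all nodes are matched. Then the remaining nodes are covered by edges of $M^*$, and each of them prefers another remaining node.

Take a remaining edge $uv$ of $M^*$. Starting at $v$, move to a preferred remaining node, then to its partner, and so on, until a preference leads to a node already listed. Then do the same from $u$, keeping the list. We obtain the edge $uv$ and two chains, of lengths $p,p'\ge0$, all node-disjoint. There are $p+p'+2$ preferences. Two of them, the *closing* ones, lead to nodes already listed.

These preferences lie on distinct edges. Indeed, they leave distinct nodes, and a non-closing preference enters a node that none of them leaves. So only the two closing preferences could share an edge. By the order of construction, this would mean that $p'=0$ and that the last node of the first chain prefers $u$. We would then have an alternating cycle in which each edge outside $M^*$ is lighter than the preceding edge of $M^*$, contrary to optimality.

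Call such a configuration, with its preferences on distinct edges, a *knot*. It remains to show that knots are unlikely. Fix $b$, $L\ge1$ and $\varepsilon>0$, and let $G$ be the event

$$S_1\le L,\qquad S_b\le\tfrac12,\qquad \sum_vt(v)^2\le\varepsilon .$$

Fix a matching $M$ and a possible knot for it. Cut each of the two chains into blocks of length $b$, followed by fewer than $b$ pieces of length one. Let $Q$ consist of the preferences leaving $u$, $v$, and the last node of each block or piece. Let $Z$ be the indicator that $M^*=M$, that $G$ holds, and that the preferences inside the blocks hold. Apply Lemma 3.1, and sum over $M$ and over the possible knots with given $p,p'$.

On $G$, the sum over the edge $uv$ contributes $\sum t(v)^2\le\varepsilon$. Each block contributes at most $S_b\le\frac12$, and each short piece at most $S_1\le L$. Each closing preference has at most $2(p+p'+1)$ possible targets. Hence

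$$P(G\text{ holds and a knot exists})\le\varepsilon L^{2b}\sum_{p,p'\ge0}4(p+p'+1)^2\,2^{-\lfloor p/b\rfloor-\lfloor p'/b\rfloor}.$$

The series converges. Using (3) and Lemma 3.3, and letting $\varepsilon\to0$, we obtain

$$\limsup_nP(\text{a knot exists})\le\frac{\pi^2}{6L}+4s_b.$$

By Lemma 3.2 the right hand side can be made arbitrarily small. □

## 4. Worst Case Analysis

From now on the weights are arbitrary and non-negative. The logarithm in [4] comes from bounding each chosen edge by the node sum of the node scanned. It disappears if we look instead at a node that survives to the end.

**Lemma 4.1** *In any order, if $x$ is an end of the last edge chosen, then $A\le w_x$.*

*Proof:* Each of the first $n-1$ scanned nodes could have taken $x$, so it pays at most the weight of its edge to $x$. These edges and the last edge are distinct edges at $x$. □

**Theorem 4.1** *The largest node sum rule gives $A\le 2W/(n+1)$, and the updated node sum rule gives $A\le 3W/(2n+1)$. For $n\ge3$ neither coefficient can be reduced.*

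*Proof:* Consider the first rule, and let $xy$ be the last edge. By Lemma 4.1, $w_x$ and $w_y$ are at least $A$. Each of the first $n-1$ scanned nodes has node sum at least $w_x$. The node sums add up to $2W$, so $(n+1)A\le2W$.

For sharpness, take nodes $x$, $y$, and $p_i,q_i$ for $1\le i<n$. Put

$$a_{xy}=1,\qquad a_{p_ip_j}=\frac{1+\varepsilon}{n-2},\qquad a_{p_ix}=a_{p_iy}=\frac{\varepsilon}{n},$$

and give the other edges weight zero. The nodes $p_i$ are scanned first and take the nodes $q_i$. Thus $A=1$, while $W\to(n+1)/2$ as $\varepsilon\to0$.

Now consider the updated rule. When $2k$ nodes remain, let $D_k$ be the current node sum of the node scanned and $c_k$ the weight that it pays. The edges counted in $D_k$ are then deleted, so $\sum D_k\le W$. We have

$$D_k\ge(2k-1)c_k\qquad\text{and}\qquad D_k\ge c_1+\dots+c_k. \tag{4}$$

The first holds because the lightest of $2k-1$ edges is chosen. The second is Lemma 4.1 for the remaining graph, in which $D_k$ is the largest node sum. Adding the first to twice the second and summing over $k$ gives

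$$3W\ge\sum_{k=1}^n\big((2k-1)+2(n-k+1)\big)c_k=(2n+1)A.$$

For sharpness, define $c_1=1$ and $(2k-2)c_k=c_1+\dots+c_{k-1}$. Take nodes $p_k,q_k$ for $1\le k\le n$. Join $p_k$ to $q_k$, and to all $p_j,q_j$ with $j<k$, by edges of weight $c_k$. Give the other edges weight zero.

When the pairs $1,\dots,k$ remain, every $p_j$ has node sum $c_1+\dots+c_k$ and no $q_j$ has more. So the rule may scan $p_k$, which may take $q_k$. Then $\sum D_k=W$ and both inequalities in (4) are equalities. To force these choices, add $\varepsilon^{n-k+1}$ to the edges from $p_k$ to the lower pairs, and let $\varepsilon\to0$. □

The random rule has a better guarantee, in expectation, than either of these.

**Theorem 4.2** *The random rule gives $EA\le W/n$, and the coefficient cannot be reduced.*

*Proof:* We use induction on $n$, the case $n=1$ being clear. Let $m_x$ be the least weight at $x$, and let $\bar m$ be the mean of these $2n$ numbers. Suppose that $v$ is scanned first and takes $u$. Then $m_u\le a_{uv}=m_v$, so

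$$\sum_{x\ne u,v}a_{ux}\ge\sum_{x\ne u,v}m_x\ge2n\bar m-2m_v.$$

The remaining total weight is $W'=W-w_v-\sum_{x\ne u,v}a_{ux}$. Since $Ew_v=W/n$ and $Em_v=\bar m$, we get

$$EW'\le(n-1)\Big(\frac Wn-2\bar m\Big).$$

By induction, $EA\le\bar m+EW'/(n-1)\le W/n$.

For sharpness, give one edge $xy$ weight one, the other edges at $x$ or $y$ weight $\varepsilon$, and the rest weight zero. The edge $xy$ is chosen exactly when neither end is scanned in the first $n-1$ steps. This has probability $\prod_{k=2}^n(1-1/k)=1/n$, and $W\to1$ as $\varepsilon\to0$. □

The next proof uses the method of conditional expectations, as Gutin and Yeo [10] did for tours. The extra difficulty is that we choose only the node, and the node chooses the edge.

**Theorem 4.3** *The reference node rule gives $A\le W/(2n-1)$, the average weight of a matching. No rule has a smaller coefficient.*

*Proof:* Let $r=2n\ge4$, and let $z$ and $v$ be the first nodes found by the rule. The mean of $w_x-(r-2)a_{xz}$ over $x\ne z$ is

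$$\frac{(2W-w_z)-(r-2)w_z}{r-1}=\frac{2W}{r-1}-w_z.$$

Let $u=f(v)$. Then $a_{uv}\le a_{vz}$ and $w_u\ge w_z$, so

$$w_u+w_v-(r-2)a_{uv}\ge w_z+w_v-(r-2)a_{vz}\ge\frac{2W}{r-1}.$$

With $W'=W-w_u-w_v+a_{uv}$, this rearranges to

$$a_{uv}+\frac{W'}{r-3}\le\frac{W}{r-1}.$$

The bound follows by induction from the case $r=2$. When all weights are equal, every order attains it. □

We now compare the best order with the optimum. Take the triangles $123$ and $456$, joined by the edge $36$. Give $12,36,45$ weight $\varepsilon$, give $13,23,46,56$ weight zero, and give the other edges of $K_6$ weight one. The first scan takes an edge of weight zero, and every perfect matching containing such an edge has weight at least one. The minimum is $3\varepsilon$, so no ratio holds for minimization in general.

The triangle inequality changes this. We follow favourites until they close a cycle, as in the top trading cycle method [14]. An odd cycle is a blossom in the sense of Edmonds [9], and we use it to merge two matching edges into one.

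**Theorem 4.4** *If the weights satisfy the triangle inequality, then for every perfect matching $M$ some order gives $A\le(1+\frac12\log_2n)\,a(M)$.*

*Proof:* We maintain a perfect matching of the remaining nodes. Each of its edges carries a *bundle* of edges of $M$. The bundles are disjoint, and no edge is heavier than its bundle. At first the matching is $M$ and each edge is its own bundle.

Start from any edge $z_0v_0$ of the current matching. Put $z_{j+1}=f(v_j)$, let $v_{j+1}$ be its partner, and continue until $f(v_r)$ lies on a listed edge $z_iv_i$. Let $\ell_j$ be the weight of the bundle of $z_jv_j$. Scanning $v_j$ costs at most $\ell_j$.

If $f(v_r)=z_i$, scan $v_i,\dots,v_r$. This deletes exactly the edges numbered $i,\dots,r$, and we discard their bundles.

If $f(v_r)=v_i$, then $i<r$ and $a_{v_iv_r}\le\ell_r$. Scan $v_i,\dots,v_{r-1}$, and discard the bundles with $i<j<r$. The node $v_i$ could have taken $z_i$ or $v_r$, so it pays at most $\min(\ell_i,\ell_r)$. The nodes $z_i$ and $v_r$ are left without partners, and $a_{z_iv_r}\le\ell_i+\ell_r$. We match them and give this edge the union of the two bundles.

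Repeat until no node remains. The discarded bundles pay for all scans except one for each merger, and their total weight is at most $a(M)$. A merger of bundles of weights $x$ and $y$ costs at most

$$\min(x,y)\le\frac x2\log_2\frac{x+y}{x}+\frac y2\log_2\frac{x+y}{y},$$

by the concavity of the binary entropy function. Terms with $x=0$ or $y=0$ are read as zero.

Charge each of the two terms to the edges of the corresponding bundle, in proportion to their weights. The charges to $e\in M$ telescope to at most $\frac12a_e\log_2(a(M)/a_e)$. A distribution on $n$ points has entropy at most $\log_2n$, so all the charges add up to at most $\frac12a(M)\log_2n$. □

Our last result is the exact guarantee of the best order for maximization. It should be compared with the ratio $1/2$ of Greedy II.

**Theorem 4.5** *For the maximization problem with non-negative weights, some order gives at least $2/3$ of the maximum weight. For every $n\ge3$ the constant cannot be increased.*

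*Proof:* Let $M$ be a perfect matching. The *gain* of a sequence of scans is the weight that it chooses. Its *loss* is the weight of the edges of $M$ that meet a deleted node. It suffices to find a non-empty sequence whose gain is at least $2/3$ of its loss. We can then extend the surviving edges of $M$ to a perfect matching of the remaining nodes and use induction.

In each sequence below, every scanned node takes its present favourite, and so gains at least the weight of its own edge of $M$. If some node's favourite is its partner, we scan that node. Assume that there is no such node.

Let $uv$ be a heaviest edge of $M$, of weight $\alpha$. If $f(u)\ne f(v)$, scan $u$ and $v$. The gain is at least $2\alpha$ and the loss at most $3\alpha$. So suppose that $f(u)=f(v)=z_1$, where $z_1v_1\in M$ has weight $\beta$.

If $f(v_1)\in\{u,v\}$, say $f(v_1)=u$, then scanning $v,v_1$ gains at least the loss. Otherwise $f(v_1)=z_2$ lies on a third edge $z_2v_2\in M$, of weight $\gamma$. If $a_{v_1z_2}\ge\gamma$, then scanning $v,v_1$ gains at least

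$$\alpha+\max(\beta,\gamma)\ge\tfrac23(\alpha+\beta+\gamma).$$

We are left with $\beta\le a_{v_1z_2}<\gamma$. Here $a_{v_1v_2}\le a_{v_1z_2}<\gamma$, so $f(v_2)\ne v_1$. There are three cases.

1. If $f(v_2)=z_1$, scanning $v_1,v_2$ gains at least the loss.
2. If $f(v_2)\in\{u,v\}$, say $f(v_2)=u$, scanning $v,v_1,v_2$ gains at least the loss.
3. Suppose that $f(v_2)$ lies on a fourth edge of $M$. If $\beta\le\alpha/2$, scan $v$ alone, gaining at least $\alpha$ and losing at most $3\alpha/2$. Otherwise scan $v,v_1,v_2$. The gain is at least $\alpha+\beta+\gamma\ge2\alpha$, and the loss exceeds it by at most $\alpha$.

For sharpness, return to the two triangles. Give $12,36,45$ weight one, give $13,23,46,56$ weight $1+\varepsilon$, and give all other edges of $K_{2n}$ weight zero. The only three disjoint edges of positive weight are $12,36,45$. None of them can be chosen while all six nodes remain, so no order chooses all three. Every order therefore gives at most $2+2\varepsilon$, while the maximum is at least $3$. □

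## 5. Conclusions and Extensions

The largest node sum rule was intended to keep Greedy I close to the average matching. For non-negative weights it does so within a factor of four, and the reference node rule reaches the average in the same $O(n^2)$ time. The proof of Theorem 4.3 does not use the signs of the weights. Negating them gives a rule that finds at least the average weight in the maximization problem.

The proof of Theorem 4.5 examines only a bounded number of favourites for each scan. It therefore turns any perfect matching into a scanning order with at least $2/3$ of its weight in $O(n^2)$ operations. Starting from the $(1-\varepsilon)$-approximation of Duan and Pettie [8], one finds an order with ratio $2/3-\varepsilon$ in $O(n^2)$ time for fixed $\varepsilon$.

Three questions remain open. We have not shown that the logarithm in Theorem 4.4 is needed, and a constant factor may be possible. We do not know the complexity of finding the best order; the related problem of breaking ties optimally in Greedy II is NP-hard [7]. Finally, Theorem 3.1 shows that on random weights the gap between $\frac12\ln n$ and $\pi^2/12$ is due to the order alone. It would be interesting to know whether a simple scanning rule, which does not first compute a good matching, has bounded expected weight.
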